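# RECOGNIZING BLOCK H-MATRICES: A COMPLEXITY DICHOTOMY BETWEEN EUCLIDEAN AND NON-EUCLIDEAN BLOCK NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhang and Zuo [Journal of Applied Analysis and Computation, 2020, 10, 1267–1281] studied block multisplitting methods for linear complementarity problems. They assume that some block diagonal matrices $P,Q$ make the block comparison matrix of $PAQ$ an $M$-matrix, and their parameter ranges depend on its Jacobi radius $\mu_1(PAQ)$. We ask whether the best $P,Q$ can be found, for real matrices with rational entries whose blocks are measured in an operator norm. For the Euclidean norm and arbitrary block sizes, matrices $P,Q$ that are optimal up to $\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. For every fixed norm on $\mathbb R^d$ that does not come from an inner product, it is NP-hard to decide whether suitable $P,Q$ exist for a matrix with $d\times d$ blocks. This holds with a constant gap, even for point $H_+$-matrices with identity diagonal blocks. For bounded block sizes, the Euclidean algorithm also approximates, in polynomial time, a convergence bound for the modulus-based block multisplitting method.

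**Keywords** Block $H$-matrix, block diagonal scaling, NP-hardness, linear complementarity problem, block multisplitting.

**MSC(2010)** 65F10, 65F35, 15A60, 68Q17, 90C33.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0. \tag{1.1}$$

Bai [5] and Bai and Zhang [6] proved that modulus-based splitting and multisplitting methods for (1.1) converge, with suitable parameters, when $A$ is an $H_+$-matrix. This hypothesis can be tested by Gaussian elimination on the comparison matrix [7], or by iterative criteria such as [1].

Block methods lead to block diagonal dominance [11] and to the block $H$-matrices of Song [20] and Bai [4]. Li, Wang and Sun [17] and Zhang, Zhang and Zuo [24] applied this class to (1.1). Its definition contains two choices: a norm on the blocks, and block diagonal matrices $P,Q$ that are only required to exist. Both choices enter the results of [24] through the bound $1/\mu_1(PAQ)$ on the relaxation parameters. It is therefore natural to ask:

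*Can one decide whether $P$ and $Q$ exist, and find the best ones? Does the difficulty depend on the norm?*

We know of no earlier answer. Easily checked subclasses are given in [9], and linear matrix inequalities for a different block generalization in [21]. Semidefinite programming finds ellipsoidal norms that minimize the *largest* norm in a family of matrices [8, 18], but block dominance involves *sums* of norms. The joint spectral radius is NP-hard to approximate when the dimension grows [23], whereas our hardness result has a fixed block size.

In this paper, we prove the following for real matrices with rational entries and for operator norms.

1. For the Euclidean norm, $\inf_{P,Q}\mu_1(PAQ)$ and nearly optimal $P,Q$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 4.3).
2. For each fixed non-Euclidean norm on $\mathbb R^d$, there is a constant $\varepsilon>0$ such that, for $d\times d$ blocks, it is NP-hard to tell whether this infimum is at most $1-\varepsilon$ or at least $1+\varepsilon$ (Theorem 4.7).

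Thus, unless P = NP, approximate recognition of block $H$-matrices is tractable exactly for inner product norms. The row sum and column sum norms are already hard for $2\times2$ blocks.

Section 2 collects notation and known facts. Section 3 describes the Euclidean algorithm, and Section 4 proves the dichotomy. Section 5 applies the algorithm to the iteration of [24].

## 2. Notations and Lemmas

All matrices are real and are partitioned according to $n=n_1+\dots+n_p$. We write $\rho$ for the spectral radius and $\preceq$ for the semidefinite order. A point $H_+$-matrix is a matrix with positive diagonal whose point Jacobi matrix $B$ satisfies $\rho(|B|)<1$. Polynomial time refers to the binary length of all inputs, including error tolerances.

Give each $\mathbb R^{n_i}$ a norm and each block the induced operator norm, and put $[M]=(\|M_{ij}\|)\in\mathbb R^{p\times p}$. Suppose that $D=\operatorname{diag}(A_{11},\dots,A_{pp})$ is nonsingular, and let $J=J(A)=I-D^{-1}A$. Let $\mu_1(A)$ be the spectral radius of the matrix with zero diagonal and off-diagonal entries $\|A_{ii}^{-1}\|\,\|A_{ij}\|$, and let $\mu_2(A)=\rho([J])$. The letters $P,Q$ always denote nonsingular block diagonal matrices.

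**Definition 2.1** ([20, 24]). $A$ is an $H_B^{(I)}(P,Q)$-matrix if $\mu_1(PAQ)<1$, and an $H_B^{(II)}(P,Q)$-matrix if $\mu_2(PAQ)<1$.

These inequalities say that the two block comparison matrices of $PAQ$ are nonsingular $M$-matrices. The following reduction is elementary.

**Lemma 2.2.** *We have*

$$\inf_{P,Q}\mu_1(PAQ)=\inf_{P,Q}\mu_2(PAQ)=\inf_Q\rho([Q^{-1}JQ]). \tag{2.1}$$

**Proof.** Submultiplicativity gives $\mu_2\le\mu_1$, and $J(PAQ)=Q^{-1}JQ$. For $P=(DQ)^{-1}$, the diagonal blocks of $PAQ$ are identities, so $\mu_1(PAQ)=\mu_2(PAQ)$. $\square$

We denote the value (2.1) by $\mu_E(A)$ when all norms are Euclidean, and by $\mu_\nu(A)$ when all blocks have order $d$ and carry the same norm $\nu$. A matrix is a *block $H$-matrix*, of either type and for some $P,Q$, exactly when this value is less than one. If $\nu$ comes from an inner product, then $\mu_\nu=\mu_E$, since a change of basis can be absorbed in $Q$.

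**Example 2.3.** The class depends on the norm. Let $p=d=2$, $J_{12}=tI$ and $J_{21}=tU$, where $t>0$ and $U$ is the rotation by $\pi/4$. Then $\mu_\nu^2=t^2\inf_{Q_1}\|Q_1^{-1}UQ_1\|$, so $\mu_E=t$. A matrix $M$ similar to $U$ has $m_{11}+m_{22}=\sqrt2$ and $-m_{12}m_{21}=1-m_{11}m_{22}\ge1/2$. Hence $\|M\|_\infty\ge\sqrt2=\|U\|_\infty$, and the maximum norm gives $\mu_\nu=2^{1/4}t$.

In Section 5 we need several matrices in each block position.

**Definition 2.4.** A *block family* $\mathcal J$ consists of nonempty finite sets $\mathcal J_{ij}\subset\mathbb R^{n_i\times n_j}$, $1\le i,j\le p$. For $X=\operatorname{diag}(X_1,\dots,X_p)\succ0$, put

$$a_{ij}(X)=\max_{M\in\mathcal J_{ij}}\|X_i^{1/2}MX_j^{-1/2}\|_2,\qquad R(X)=\max_i\sum_ja_{ij}(X),$$

and let $\mu_E(\mathcal J)=\inf_XR(X)$.

For $\mathcal J_{ij}=\{J_{ij}\}$ this is $\mu_E(A)$. Indeed, $X=(QQ^T)^{-1}$ gives $a_{ij}(X)=\|Q_i^{-1}J_{ij}Q_j\|_2$. Replacing $X_i$ by $v_i^{-2}X_i$ multiplies $a_{ij}$ by $v_j/v_i$, and $\rho(W)=\inf_{v>0}\max_i(Wv)_i/v_i$ for every $W\ge0$ [7].

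**Lemma 2.5** ([3]). *For $X,Y\succ0$, the geometric mean $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$ is the largest symmetric $Z$ with $\begin{pmatrix}X&Z\\Z&Y\end{pmatrix}\succeq0$. It is monotone in both arguments, and $(aX)\#(bY)=\sqrt{ab}\,(X\#Y)$ for $a,b>0$.*

**Lemma 2.6** ([14, Theorem 4.3.13]). *Let an input specify a compact convex set $\mathcal C\subset\mathbb R^N$ and a convex function $f$ on $\mathbb R^N$. Suppose that the following can be computed in polynomial time:*

*(1) a Lipschitz constant $L$ of $f$, and Euclidean balls with $B(c,r_0)\subset\mathcal C\subset B(c,r_1)$ and $r_0>0$;*

*(2) whether a given rational point belongs to $\mathcal C$;*

*(3) the value of $f$ at a given rational point of $B(c,2r_1)$, to a given accuracy.*

*Then a rational $y\in\mathcal C$ with $f(y)\le\min_{\mathcal C}f+\varepsilon$ can be computed in polynomial time.*

The cited theorem uses values of $f$ everywhere and allows a small violation of the constraint. To obtain the form above, apply it with a smaller tolerance to

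$$\max\{f(x),\ f(c)+3L\|x-c\|_2-4Lr_1\},$$

and shrink the output slightly towards $c$. This function equals $f$ on $B(c,r_1)$ and equals its second term outside $B(c,2r_1)$.

**Lemma 2.7** ([15, 22]). *There are constants $0<c_{\rm no}<c_{\rm yes}\le1$ for which it is NP-hard to distinguish loopless multigraphs whose maximum cut contains at least a fraction $c_{\rm yes}$ of the edges from those in which it contains at most a fraction $c_{\rm no}$.*

**Lemma 2.8** ([5]). *Let $\Omega$ be a positive diagonal matrix and $\gamma>0$. The map $x\mapsto(|x|+x)/\gamma$ is a bijection from the solutions of $(\Omega+A)x=(\Omega-A)|x|-\gamma q$ onto the solutions of LCP$(q,A)$.*

## 3. The Euclidean scaling method

A bound $a_{ij}(X)\le a$ means that $M^TX_iM\preceq a^2X_j$ for all $M\in\mathcal J_{ij}$. These constraints are not jointly convex in $X$ and the bounds. We therefore eliminate $X$ and optimize over the logarithms of the bounds.

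Let $\mathcal J$ be a rational block family and let $0<\varepsilon\le1$ be rational. We assume that some matrix of $\mathcal J$ is nonzero, since otherwise $Q=I$ is optimal. Let $K\ge1$ be an integer bound, of polynomial length, for the spectral norms of all its matrices. Set

$$\Gamma=\left\lceil\frac{2np^2K}{\varepsilon}\right\rceil,\qquad \kappa=\Gamma^{4n},\qquad \tau=\left\lceil\log_2\frac{2pK}{\varepsilon}\right\rceil,\qquad \delta=\frac{\varepsilon}{18pK}.$$

Let $\mathcal X$ be the set of symmetric block diagonal $X$ with $I\preceq X\preceq\kappa I$. For $t\in\mathbb R^{p\times p}$, define

$$\varphi(t)=\min_{X\in\mathcal X}\max_{i,j}e^{-t_{ij}}a_{ij}(X),\qquad \psi(t)=\log\varphi(t)+\log\max_i\sum_je^{t_{ij}}. \tag{3.1}$$

**Method 3.1** (Euclidean block scaling).

1. Find a rational $t$ that minimizes $\psi$ on $[-\tau,\tau]^{p\times p}$ up to an error $\delta$.
2. Find a rational $X\in\mathcal X$ with $\max_{i,j}e^{-t_{ij}}a_{ij}(X)\le e^\delta\varphi(t)$.
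3. Return a rational block diagonal $Q$ with $e^{-\delta}X^{-1}\preceq QQ^T\preceq e^\delta X^{-1}$. If $\mathcal J_{ij}=\{J(A)_{ij}\}$, also return $P=(DQ)^{-1}$.

**Remark 3.1.** For fixed $t$, Step 2 is essentially the quadratic multinorm program of Philippe, Essick, Dullerud and Jungers [18]. What is added here is that the outer problem in Step 1 is convex, and that the restriction to $\mathcal X$ costs at most $\varepsilon$.

## 4. Complexity analysis

Convexity of scaled spectral norms along exponential curves goes back at least to Sezginer and Overton [19], and Doğan, Ergür and Tsigaridas [10] use geodesic convexity for optimal preconditioning. Geodesic convexity alone is not known to give a running time polynomial in $\log(1/\varepsilon)$; see the barriers in [12]. We turn it into ordinary convexity in $t$ and bound the condition number of a nearly optimal $X$.

**Lemma 4.1.** *The function $\psi$ is convex, and it is $2$-Lipschitz for the entrywise maximum norm.*

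**Proof.** Each term of $\psi$ is $1$-Lipschitz, and the second is convex. It remains to show that $\log\varphi$ is midpoint convex.

Let $X,Y\in\mathcal X$ attain $\varphi(t),\varphi(t')$, and put $Z=X\#Y$. By Lemma 2.5, $Z\in\mathcal X$. Fix $M\in\mathcal J_{ij}$, and let $a=e^{t_{ij}}\varphi(t)$ and $b=e^{t'_{ij}}\varphi(t')$. Then

$$\begin{pmatrix}a^2X_j&M^TZ_iM\\M^TZ_iM&b^2Y_j\end{pmatrix}\succeq\begin{pmatrix}M&0\\0&M\end{pmatrix}^T\begin{pmatrix}X_i&Z_i\\Z_i&Y_i\end{pmatrix}\begin{pmatrix}M&0\\0&M\end{pmatrix}\succeq0.$$

The maximality in Lemma 2.5 gives $M^TZ_iM\preceq ab\,Z_j$. Hence $a_{ij}(Z)\le\sqrt{ab}$, and $\varphi((t+t')/2)\le\sqrt{\varphi(t)\varphi(t')}$. $\square$

The next proof shortens large gaps between scaling factors, a device familiar from diagonal scaling.

**Lemma 4.2.** $\min_{X\in\mathcal X}R(X)\le\mu_E(\mathcal J)+\varepsilon$.

**Proof.** Given a block diagonal $X\succ0$, we construct $X'\in\mathcal X$ with $R(X')\le R(X)+\varepsilon$. Since $R(I)\le pK$, we may assume $R(X)\le pK$. After an orthogonal change of basis in each block, $X^{1/2}=\operatorname{diag}(s_1,\dots,s_n)$.

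List all the $s_a$ in increasing order, regardless of their blocks. Call a ratio of consecutive terms a *gap* if it exceeds $\Gamma^2$. The gaps divide the indices into clusters. Define $s'_a$ by making the smallest term equal to $1$, replacing each gap by the ratio $\Gamma$, and keeping all other consecutive ratios. Then $1\le s'_a\le\Gamma^{2n}$, so $X'=\operatorname{diag}(s'_a)^2$ belongs to $\mathcal X$.

For $M\in\mathcal J_{ij}$, compare the old entries $M_{ab}s_a/s_b$ with the new entries $M_{ab}s'_a/s'_b$.

- If $a,b$ lie in the same cluster, the entry is unchanged.
- If $a$ lies in a lower cluster than $b$, then $s'_a/s'_b\le1/\Gamma$, so the new entry has modulus at most $K/\Gamma$.
- If $a$ lies in a higher cluster, the entry shrinks by a factor of at least $\Gamma$, so its new modulus is at most $pK/\Gamma$.

Up to permutations, the entries of the first kind form a direct sum of submatrices of $X_i^{1/2}MX_j^{-1/2}$. This part has norm at most $a_{ij}(X)$. The remaining part has Frobenius norm at most $npK/\Gamma\le\varepsilon/p$. Summing over $j$ proves the claim. $\square$

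**Theorem 4.3.** *For rational block families with arbitrary block sizes, Method 3.1 can be carried out in polynomial time, and its output satisfies*

$$\mu_E(\mathcal J)\le\max_i\sum_j\max_{M\in\mathcal J_{ij}}\|Q_i^{-1}MQ_j\|_2\le\mu_E(\mathcal J)+3\varepsilon. \tag{4.1}$$

*In particular, for rational $A$ with nonsingular diagonal blocks, it returns $P,Q$ with $\mu_1(PAQ)=\mu_2(PAQ)\le\mu_E(A)+3\varepsilon$ in the Euclidean norm.*

**Proof.** *Step 1: accuracy.* Let $X^*$ minimize $R$ on $\mathcal X$, and define $t^*$ by $e^{t^*_{ij}}=a_{ij}(X^*)+\varepsilon/p$. These numbers lie in $[\varepsilon/p,\,pK+1]$, so $|t^*_{ij}|\le\tau$. Also $\varphi(t^*)\le1$, and Lemma 4.2 gives

$$e^{\psi(t^*)}\le R(X^*)+\varepsilon\le\mu_E(\mathcal J)+2\varepsilon\le3pK.$$

The matrix $X$ computed by the method satisfies $R(X)\le e^{\delta+\psi(t)}\le e^{2\delta+\psi(t^*)}$. Passing from $X$ to $(QQ^T)^{-1}$ multiplies each $a_{ij}$ by at most $e^\delta$. Since $e^{3\delta}-1\le6\delta=\varepsilon/(3pK)$, the upper bound in (4.1) follows. The lower bound holds by definition.

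*Step 2: evaluation of $\varphi$.* Let $t$ be rational with $|t_{ij}|\le2p\tau$. In polynomial time we can approximate $e^{2t_{ij}}$ by rationals $b_{ij}>0$ to any prescribed relative accuracy. It therefore suffices to approximate

$$\lambda^*=\min_{X\in\mathcal X}\lambda(X),\qquad\lambda(X)=\max_{i,j}a_{ij}(X)^2/b_{ij},$$

and to find a nearly optimal $X$. For rational $\lambda\ge0$, consider the convex function

$$f_\lambda(X)=\max_{i,j}\max_{M\in\mathcal J_{ij}}\lambda_{\max}\left(b_{ij}^{-1}M^TX_iM-\lambda X_j\right).$$

Its minimum on $\mathcal X$ is nonpositive exactly when $\lambda\ge\lambda^*$. Since $X\succeq I$ on $\mathcal X$, the inequality $f_\lambda(X)\le\delta'$ with $\delta'>0$ implies $\lambda(X)\le\lambda+\delta'$.

Lemma 2.6 applies to $f_\lambda$. The set $\mathcal X$ lies between the balls of radii $1$ and $n\kappa$ about $\frac{\kappa+1}2I$, and $\log\kappa$ is polynomially bounded. Semidefiniteness can be tested, and largest eigenvalues approximated, in polynomial time. A Lipschitz constant of polynomial length is immediate from the formula for $f_\lambda$.

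Thus, for each $\lambda$ and $\delta'$, we can either certify $\lambda<\lambda^*$ or find $X\in\mathcal X$ with $\lambda(X)\le\lambda+\delta'$. Bisection on $[0,K^2/\min b_{ij}]$, starting from $X=I$, gives $X\in\mathcal X$ with $\lambda(X)\le\lambda^*+2\delta'$.

If $m_0$ is a nonzero entry of a matrix of $\mathcal J$, then $\lambda^*\ge m_0^2/(\kappa\max b_{ij})$. This bound has polynomial length, so any prescribed relative accuracy is also reached in polynomial time. This carries out Step 2 of the method and evaluates $\psi(t)$.

*Step 3: the remaining computations.* By Lemma 4.1 and Step 2, Lemma 2.6 applies to $\psi$ on the box, with $c=0$, $r_0=1$ and $r_1=p\tau$. Finally, $Q$ is obtained from the rational $LDL^T$ factorization of $X^{-1}$ by approximating the square roots of the pivots. The last assertion of the theorem follows from $PAQ=I-Q^{-1}JQ$. $\square$

We now fix a norm $\nu$ on $\mathbb R^d$ that does not come from an inner product, so $d\ge2$. Let $\mathcal N$ be the set of norms $x\mapsto\nu(Q^{-1}x)$ with $Q\in GL_d(\mathbb R)$. By (2.1),

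$$\mu_\nu(A)=\inf_{N_1,\dots,N_p\in\mathcal N}\rho\left(\left(\|J_{ij}\|_{N_j\to N_i}\right)\right). \tag{4.2}$$

For a block of rank one, $\|xy^T\|_{N_j\to N_i}=N_i(x)N_j^*(y)$, where $N^*$ is the dual norm.

Let $\sigma$ be the uniform probability measure on the Euclidean unit sphere $S$, and put

$$u(N)=\int N\,d\sigma,\qquad v(N)=\int N^*\,d\sigma,\qquad g(N)=u(N)v(N).$$

The function $g$ is the $MM^*$ product of convex geometry; see, for example, [13]. It is invariant under orthogonal maps, but none of its minimizers in $\mathcal N$ is invariant under all of them. We use this to store a sign in the choice of a minimizer.

Every seminorm $N$ on $\mathbb R^d$ satisfies

$$N(x)\le d\,u(N)\|x\|_2. \tag{4.3}$$

Indeed, for $x_0\in S$ choose $y$ with $y^Tx_0=N(x_0)$ and $|y^Tx|\le N(x)$ for all $x$. With $e$ the first unit vector, $u(N)\ge\|y\|_2\int|e^Tx|\,d\sigma\ge N(x_0)\int(e^Tx)^2d\sigma=N(x_0)/d$.

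**Lemma 4.4.** *The function $g$ has a minimum $g_0\ge1$ on $\mathcal N$. There are measurable functions $\chi,\chi':S\to[-1,1]$ and numbers $s,s'\in(0,g_0]$ such that*

$$f(N)=v(N)\int\chi N\,d\sigma,\qquad h(N)=u(N)\int\chi'N^*\,d\sigma$$

*have the following properties on $\mathcal N$.*

*(1) $|f|\le g$ and $|h|\le g$.*

*(2) On the minimizers of $g$, the function $f$ takes both values $\pm s$, and $h$ takes both values $\pm s'$.*

*(3) For every $\theta>0$ there is $\xi>0$ such that $g(N)\le(1+\xi)g_0$ implies $|f(N)|\le(1+\theta)s$ and $|h(N)|\le(1+\theta)s'$.*

**Proof.** Since $N(x)N^*(x)\ge1$ on $S$, the Cauchy–Schwarz inequality gives $g\ge1$. For any $\chi,\chi'$, property (1) is clear. The functions $g,f,h$ are continuous in $Q$ and unchanged when $N$ is multiplied by a positive constant, so we may normalize $u(N)=1$.

If also $g(N)\le c$, then (4.3), applied to $N$ and $N^*$, gives

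$$(dc)^{-1}\|x\|_2\le N(x)\le d\|x\|_2.$$

Hence $Q$ and $Q^{-1}$ are bounded, and the normalized sublevel sets of $g$ are compact. In particular, $g$ has a minimizer $N_0$.

As $N_0$ is not Euclidean, it takes different values at two points of $S$. Let $V$ be the orthogonal reflection that exchanges them. Then $N_0\circ V\ne N_0$, and by duality $N_0^*\circ V\ne N_0^*$. Define

$$\chi=\operatorname{sign}(N_0-N_0\circ V),\qquad\chi'=\operatorname{sign}(N_0^*-N_0^*\circ V).$$

Both functions change sign under $V$. Therefore

$$\int\chi N_0\,d\sigma=\tfrac12\int|N_0-N_0\circ V|\,d\sigma>0,$$

so $f(N_0)>0$, and in the same way $h(N_0)>0$.

Let $s,s'$ be the maxima of $|f|,|h|$ over the minimizers of $g$. The map $N\mapsto N\circ V$ preserves $\mathcal N$ and $g$ and changes the signs of $f$ and $h$, which proves (2). If (3) failed, compactness would give a minimizer with $|f|\ge(1+\theta)s$ or $|h|\ge(1+\theta)s'$, which is impossible. $\square$

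Let $C=(c_{ij})$ be a matrix with entries in $\{0,\pm1\}$, of which $\ell\ge1$ are nonzero. We regard its row and column indices as disjoint, and put

$$\operatorname{val}(C)=\frac1\ell\max\{y^TCy':\|y\|_\infty\le1,\ \|y'\|_\infty\le1\}.$$

Assign a norm in $\mathcal N$ to every row and every column. For $\eta>0$, define

$$F=\frac1\ell\sum_{c_{ij}\ne0}\left(g(N_i)g(N_j)+\eta\,c_{ij}f(N_i)h(N_j)\right). \tag{4.4}$$

**Lemma 4.5.** *Let $\theta,\xi$ be as in Lemma 4.4, and let $0<\eta\le\xi/(1+\xi)$. Then*

$$g_0^2-\eta(1+\theta)^2ss'\operatorname{val}(C)\le\inf F\le g_0^2-\eta ss'\operatorname{val}(C).$$

**Proof.** Take sign vectors with $y^TCy'=-\ell\operatorname{val}(C)$. Choosing minimizers of $g$ with $f(N_i)=sy_i$ and $h(N_j)=s'y'_j$ gives the upper bound.

For the lower bound, call an index $k$ *good* if $g(N_k)\le(1+\xi)g_0$. Put $y_i=f(N_i)$ and $y'_j=h(N_j)$ at good indices, and set the other components to zero. We claim that the term $(i,j)$ of (4.4) is at least $g_0^2+\eta c_{ij}y_iy'_j$.

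This is clear if both indices are good. Otherwise $y_iy'_j=0$, and by Lemma 4.4(1) the term is at least

$$(1-\eta)g(N_i)g(N_j)\ge(1-\eta)(1+\xi)g_0^2\ge g_0^2.$$

Summing the terms, and using $\|y\|_\infty\le(1+\theta)s$ and $\|y'\|_\infty\le(1+\theta)s'$, proves the lower bound. $\square$

The integrals can be replaced by finite sums, uniformly in the norms.

**Lemma 4.6.** *Let $0<\eta<1$ and $\Delta>1$. There are finitely many rational vectors $x_a\in\mathbb R^d$ and positive rationals $w_a$, $w^{(c)}_{ab}$ $(c=\pm1)$ with the following property. For all seminorms $N,N'$, the sums*

$$\sum_aw_aN(x_a),\qquad\sum_{a,b}w_{ab}^{(c)}N(x_a)N'(x_b)$$

*lie within a factor $\Delta$ of, respectively,*

$$u(N),\qquad\iint\left(1+c\eta\chi(x)\chi'(y)\right)N(x)N'(y)\,d\sigma(x)\,d\sigma(y).$$

**Proof.** Partition $S$ into finitely many measurable cells $S_a$ of positive measure, with rational points $x_a$ such that $\|x-x_a\|_2\le\epsilon$ on $S_a$. By (4.3), $|N(x)-N(x_a)|\le d\epsilon\,u(N)$ on $S_a$.

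Replace $N$ and $N'$ by these step functions. The first integral changes by at most $d\epsilon\,u(N)$. The second is at least $(1-\eta)u(N)u(N')$ and changes by at most $2\left((1+d\epsilon)^2-1\right)u(N)u(N')$. Both relative errors tend to zero with $\epsilon$, uniformly in $N,N'$. The resulting coefficients are positive, so they can be replaced by rationals with arbitrarily small relative error. $\square$

**Theorem 4.7.** *Let $\nu$ be a fixed norm on $\mathbb R^d$ that does not come from an inner product. There is $\varepsilon_\nu>0$ such that, for rational matrices $A$ with $d\times d$ blocks, it is NP-hard to distinguish*

$$\mu_\nu(A)\le1-\varepsilon_\nu\qquad\text{from}\qquad\mu_\nu(A)\ge1+\varepsilon_\nu.$$

*This remains true when $A$ is a point $H_+$-matrix whose diagonal blocks are identities.*

**Proof.** *Step 1: constants.* Let $\zeta=d^2\left(\int|e^Tx|\,d\sigma\right)^4$. Since $|e^Tx|$ is not constant on $S$ and its square has mean $1/d$, we have $\zeta<1$. Choose $\theta>0$ with $(1+\theta)^2c_{\rm no}<c_{\rm yes}$, and take $\xi$ from Lemma 4.4. Choose $\eta>0$ with

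$$\eta\le\xi/(1+\xi),\qquad(1+\eta)\zeta\le1-\eta.$$

Put

$$F_{\rm yes}=g_0^2-\eta ss'c_{\rm yes},\qquad F_{\rm no}=g_0^2-\eta(1+\theta)^2ss'c_{\rm no}.$$

Then $1-\eta\le F_{\rm yes}<F_{\rm no}$. Choose a rational $T$ and a number $\Delta>1$ with

$$\Delta^3F_{\rm yes}<T<\Delta^{-3}F_{\rm no}, \tag{4.5}$$

and take the vectors and weights of Lemma 4.6. These vectors and weights, together with $T$, form a finite list of rationals that depends only on $\nu$. The reduction uses no other information about $\nu$.

*Step 2: the matrix.* Given a loopless multigraph, let $C$ be its signed incidence matrix, with rows indexed by edges and columns by vertices. Each row has one entry $1$ and one entry $-1$. Hence $\operatorname{val}(C)$ is the fraction of edges in a maximum cut. This passage from cuts to a bilinear form is standard; compare [2].

We define $A=I-J$. Its block indices are:

- one *main* index $k$ for every row and every column of $C$;
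- auxiliary indices $(k,a,\mathrm{in})$ and $(k,a,\mathrm{out})$ for every $k$ and every vector $x_a$;
- one further auxiliary index $o$.

An arc $k\to k'$ with label $M$ means that $J_{k'k}=M$. The nonzero blocks are the following, where $i$ runs over rows, $j$ over columns, and $k$ over both:

$$\begin{array}{ll}
o\to(j,a,\mathrm{in}) & (\ell T)^{-1}w_a\,ee^T,\\
(k,a,\mathrm{in})\to k & x_ae^T,\\
k\to(k,b,\mathrm{out}) & ex_b^T,\\
(j,b,\mathrm{out})\to(i,a,\mathrm{in}) & w_{ab}^{(c_{ij})}\,ee^T\quad(c_{ij}\ne0),\\
(i,b,\mathrm{out})\to o & w_b\,ee^T.
\end{array}$$

The matrix $A$ is rational, has identity diagonal blocks, and is constructed in polynomial time.

*Step 3: the value of $\mu_\nu(A)$.* The indices form seven layers, which the arcs traverse cyclically:

$$o\to(j,a',\mathrm{in})\to j\to(j,b,\mathrm{out})\to(i,a,\mathrm{in})\to i\to(i,b',\mathrm{out})\to o. \tag{4.6}$$

Assign a norm in $\mathcal N$ to every index, and let $W$ be the matrix of block norms in (4.2). Then $W^7$ is block diagonal with respect to the layers. Its diagonal blocks are cyclic rearrangements of one product, so they have the same nonzero eigenvalues. One layer is $\{o\}$, and hence $\rho(W)^7=(W^7)_{oo}$.

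The walk (4.6) contributes to $(W^7)_{oo}$ the number

$$(\ell T)^{-1}\,w_{a'}N_j(x_{a'})\;w_{ab}^{(c_{ij})}N_i(x_a)N_j^*(x_b)\;w_{b'}N_i^*(x_{b'}),$$

multiplied by $N_k(e)N_k^*(e)$ for each of its five auxiliary indices $k$.

Each of these five factors is at least $1$. It equals $1$ if $N_k$ is rotated so that $e$ maximizes $N_k$ on $S$, because the supporting functional at $e$ is then $N_k(e)e$. We may therefore omit these factors when taking the infimum.

Now sum over $a',a,b,b'$. By Lemma 4.6, the pair $(i,j)$ contributes, within a factor $\Delta^3$,

$$\frac1{\ell T}\,u(N_j)\left(u(N_i)v(N_j)+\eta c_{ij}\int\chi N_i\,d\sigma\int\chi'N_j^*\,d\sigma\right)v(N_i).$$

This is the corresponding term of $F/T$. Consequently

$$\Delta^{-3}\,\frac{\inf F}T\le\mu_\nu(A)^7\le\Delta^3\,\frac{\inf F}T.$$

*Case 1:* $\operatorname{val}(C)\ge c_{\rm yes}$. Lemma 4.5 and (4.5) give $\mu_\nu(A)^7\le\Delta^3F_{\rm yes}/T<1$.

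*Case 2:* $\operatorname{val}(C)\le c_{\rm no}$. They give $\mu_\nu(A)^7\ge\Delta^{-3}F_{\rm no}/T>1$.

Both bounds are independent of the graph, so Lemma 2.7 proves the first assertion.

*Step 4: the point $H_+$ property.* The entrywise absolute value $|J|$ has the same seven layers. The block of $|J|^7$ at $o$ is a multiple of $ee^T$, and the argument of Step 3 gives

$$\rho(|J|)^7=\frac1{\ell T}\sum_{c_{ij}\ne0}\ \sum_{a',a,b,b'}w_{a'}w_{ab}^{(c_{ij})}w_{b'}\left(|x_b|^T|x_{a'}|\right)\left(|x_{b'}|^T|x_a|\right).$$

Expand the two inner products into $d^2$ products of coordinates. Apply Lemma 4.6 to the absolute values of the coordinates, which are seminorms. Since $T>\Delta^3(1-\eta)$, we obtain

$$\rho(|J|)^7\le\frac{\Delta^3(1+\eta)\zeta}T<\frac{(1+\eta)\zeta}{1-\eta}\le1.$$

Thus $A$ is a point $H_+$-matrix. $\square$

**Corollary 4.8.** *Fix a norm $\nu$ on $\mathbb R^d$. Given a rational $\varepsilon>0$ and a rational $A$ with nonsingular $d\times d$ diagonal blocks, consider the problem of distinguishing $\mu_\nu(A)\le1-\varepsilon$ from $\mu_\nu(A)\ge1+\varepsilon$. It is solvable in polynomial time if $\nu$ comes from an inner product, and is NP-hard otherwise.*

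**Proof.** In the first case $\mu_\nu=\mu_E$, and (4.1) approximates this number to any prescribed accuracy. The second case is Theorem 4.7. $\square$

**Remark 4.1.** John's theorem [16] gives $d^{-1/2}\mu_E\le\mu_\nu\le d^{1/2}\mu_E$. Hence Method 3.1 solves the gap problem for $\nu$ when the two thresholds differ by a factor greater than $d$. For fixed $d$, the gap in Theorem 4.7 therefore cannot be made arbitrarily large unless P = NP.

**Remark 4.2.** Theorem 4.3 is a result on approximation. It gives no exact test of $\mu_E(A)<1$ whose running time is independent of $|\mu_E(A)-1|$. It relies on the ellipsoid method, and we make no claim about practical speed. The constant $\varepsilon_\nu$ comes from compactness and is not explicit. Table 1 compares the results with earlier ones.

**Table 1.** Scaling problems and their complexity.

| Problem | Block norm | Result | Ref |
|---|---|---|---|
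| Point $H$-matrix test | absolute value | Gaussian elimination | [7] |
| Minimize the largest block norm | Euclidean | semidefinite programs and bisection | [8, 18] |
| Minimize $\mu_1(PAQ)$ or $\mu_2(PAQ)$ up to $\varepsilon$ | Euclidean, any block sizes | polynomial in the input length and $\log(1/\varepsilon)$ | this paper |
| Decide whether $\inf_{P,Q}\mu_1(PAQ)<1$ | any fixed non-Euclidean norm on $\mathbb R^d$ | NP-hard with a constant gap | this paper |

## 5. Convergence analysis

The block $H$ property alone does not make (1.1) solvable. Take

$$A=\operatorname{diag}(B,B),\qquad B=\begin{pmatrix}1&-2\\-2&1\end{pmatrix},\qquad q=-(1,1,1,1)^T.$$

Then $\mu_1(A)=0$, and $\Omega=I$ satisfies $\Omega\ge D$ entrywise and has the same diagonal as $D$. However, $r_1+r_2=-z_1-z_2-2<0$ for all $z\ge0$. So [24, Theorem 4.4] needs a further assumption on the diagonal blocks. We do not use that theorem, and instead apply Method 3.1 to the iteration itself.

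Let $A=D-L_k-U_k$ for $k=1,\dots,l$, let $\sum_kE_k=I$, let $\Omega$ be a positive diagonal matrix, and let $\gamma>0$. Assume that the matrices $\alpha_k\Omega+D-\beta_kL_k$ are nonsingular. The global relaxed modulus-based block multisplitting AOR method (GRMSBMMAOR) of [24] can be written as

$$x^{(m+1)}=x^{(m)}-G\left((\Omega+A)x^{(m)}-(\Omega-A)|x^{(m)}|+\gamma q\right), \tag{5.1}$$

where

$$G=\omega\sum_{k=1}^l\alpha_kE_k(\alpha_k\Omega+D-\beta_kL_k)^{-1},\qquad z^{(m)}=\frac{|x^{(m)}|+x^{(m)}}\gamma.$$

For a diagonal matrix $\Sigma$, put $T(\Sigma)=I-G(\Omega+A)+G(\Omega-A)\Sigma$. Its block $(i,j)$ depends only on the $j$th block of $\Sigma$. Let $\mathcal T_{ij}$ be the set of the at most $2^{n_j}$ values of this block when the diagonal entries of $\Sigma$ are $\pm1$.

**Theorem 5.1.** *Under these assumptions, suppose that $\mu_E(\mathcal T)<1$. Then LCP$(q,A)$ has a unique solution $z_*$ for every $q$, and for every $x^{(0)}$,*

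$$\limsup_{m\to\infty}\|z^{(m)}-z_*\|_2^{1/m}\le\mu_E(\mathcal T).$$

*For rational data and bounded block sizes, $\mu_E(\mathcal T)$ can be approximated to any prescribed accuracy in polynomial time, whether or not it is less than one.*

**Proof.** Choose $X$ with $R(X)<1$ for the family $\mathcal T$, and use the norm $\max_i\|X_i^{1/2}x_i\|_2$. If $\Sigma$ has diagonal entries in $[-1,1]$, then $T(\Sigma)_{ij}$ lies in the convex hull of $\mathcal T_{ij}$. Hence $T(\Sigma)$ has norm at most $R(X)$.

For any $x,y$, we have $|x|-|y|=\Sigma(x-y)$ for such a $\Sigma$. Thus the map in (5.1) is a contraction with factor $R(X)$. Moreover, $G(\Omega+A)=I-T(0)$ is nonsingular, so $G$ is nonsingular. By Lemma 2.8, the unique fixed point corresponds to the unique solution of the LCP.

Letting $R(X)$ decrease to $\mu_E(\mathcal T)$ gives the rate. The last assertion follows from Theorem 4.3, since $\mathcal T$ can be formed in polynomial time. $\square$
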